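# Minimum Cost SDN Routing With the Fewest Reconfigurations: Tight Worst-Case Bounds for Splittable Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*— The controller of a software-defined network (SDN) fits each new demand into the spare capacity, and occasionally reroutes all traffic at once. We ask how many such reconfigurations a network needs against an adversary who sees the current routing. We consider splittable demands among $k$ terminals of an undirected network with linear costs and hard capacities, and we neglect computation time. Suppose that demands only arrive, and that they fit in a fraction $1-\delta$ of the capacities at a cost $\Delta$ above the initial optimum. Then $(k-1)(\Delta/g+\ln(1/\delta))$ reconfigurations suffice to serve them all while staying within $g$ of the minimum cost. The factor $k-1$ is optimal for every $k\ge2$. Our policy reserves an overlay with a large weighted number of spanning trees and routes new demands in it as electrical flows. Suppose next that demands leave after independent holding times of mean $\tau$, and always fit in the reduced capacities at cost at most $\bar C$. For $k\ge4$ and $\delta\le1/100$, the optimal worst-case reconfiguration frequency is then $\Theta(k(1+\bar C/g)/(\delta\tau))$. In directed networks, the order $k$ becomes $k^2$. Finally, with zero costs and arrivals only, $N$ reconfigurations reduce the capacity factor needed on $n$-node undirected networks from the classical $\Theta(\log n)$ to $\Theta(\log(2n/(N+1)))$ if $N<n$, and to $1+\exp(-\Theta(N/n))$ if $N\ge n$.**

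***Index Terms*— Software defined networking, online routing, reconfiguration, multi-commodity flow, effective resistance.**

## I. Introduction

An SDN controller has two ways to handle a new demand. It can place the demand in the capacity that is still free, which disturbs nobody. It can also recompute and reinstall the routing of the whole network, which recovers wasted resources but disrupts service. Operators therefore ration the second operation.

Destounis, Paris, Maggi, Paschos and Leguay [1] formulated this as cost minimization under a reconfiguration frequency constraint. They represent the network by its optimality gap, which random events raise and an iterative solver lowers. They assume that every new demand finds room, and their controller decides only when to install the solver's output. However, the damage done by an arrival depends on where the last reconfiguration left spare capacity, and a minimum cost routing leaves none on the most valuable links.

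In this paper we let the controller choose what to install, and we put the network back in the model. We study the following question: *how many reconfigurations are needed to serve every demand at nearly minimum cost, whatever the demands are?*

One might expect the answer to grow with the number of demands, links or source-destination pairs. In undirected networks with splittable demands, it is linear in the number of terminals and independent of the size of the network. The policy that achieves this solves the usual flow problem with one extra term, the logarithm of the spanning-tree polynomial of a reserve overlay. The gradient of this term is the vector of effective resistances. An effective resistance bounds the share of the reserve that a new demand uses, and it also bounds from below the progress of a potential function.

We give one policy for growing traffic and one for traffic with departures. We prove that the first has the best possible constant and the second the best possible order. We then treat directed networks and determine how much capacity a given number of reconfigurations can replace.

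## II. System Model

### A. System Architecture

The network is a connected undirected graph with $n$ nodes, possibly with parallel links. Link $e$ has capacity $b_e>0$, shared by both directions, and cost $c_e\ge0$ per unit of flow. There are $k\ge2$ *terminals*. A demand $(u,v,r)$ asks for rate $r$ between terminals $u$ and $v$. As in the flow program of [1], it may be split over several simple paths.

An initial set of demands is routed free of charge. Demands then arrive or depart one at a time, with finitely many events in any bounded interval. At each event the controller takes one of two actions.

*Fast Connection Setup (FCS):* All existing routes stay unchanged. An arriving demand is routed in the unused capacity.

*Reconfiguration:* The controller installs any routing of all active demands, including an arriving one.

No demand may be rejected and no capacity may be exceeded. We neglect computation time, but see Section IV-D on inexact solvers.

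### B. Min-Cost Optimization

A *traffic matrix* $D$ lists the total rate for each pair of terminals. Let $C(D)$ be the minimum cost of routing $D$, with $C(D)=\infty$ if there is no routing. This function is nondecreasing and convex, and it is continuous on the compact polytope where it is finite.

For $0<\delta<1$, let $C_\delta(D)$ be the minimum cost under capacities $(1-\delta)b$. We say that $D$ has *headroom* $\delta$ if $C_\delta(D)<\infty$. For traffic matrices $D$ and $x$,

$$C(D)+C(x)\le C(D+x),\qquad C(D+\delta x)\le C_\delta(D)+\delta C(x). \tag{1}$$

The first inequality follows by splitting a routing of $D+x$ in two. The second follows by adding a routing of $D$ within $(1-\delta)b$ to a routing of $x$ scaled by $\delta$.

### C. The Drawback of Installing the Optimum

Consider a ring $z,v_1,z',v_2$ with unit capacities. The two links at $v_1$ are free and the two links at $v_2$ cost 1. The initial demand is $(z,z',1)$. Then the pair of demands $(z,v_1,\frac1{2m})$, $(v_1,z',\frac1{2m})$ arrives $m$ times.

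Let $d\ge d'$ be the current totals of the two new types. The cut around $z$ forces $d$ units through $v_2$, and a minimum cost routing sends exactly $d$. It therefore sends at least $1-d$ of the initial demand through $v_1$, leaving at most $d-d'$ unused capacity there. If the controller always installs a minimum cost routing, both links at $v_1$ are full initially and after every pair. This controller reconfigures at least $m$ times.

The policy of Section IV stays within $g$ of the optimum on this sequence with at most $3/g+3$ reconfigurations, for every $m$.

## III. Control Problem Formulation

Let $D(t)$ be the active traffic at time $t$. The *operational gap* $X(t)$ is the cost of the installed routing minus $C(D(t))$. A policy knows the network and the past. The adversary sees the current routing before it chooses the next demand. Lower bounds hold for every such policy, and the constants hidden by $\Omega$ and $\Theta$ are absolute.

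*Problem $\mathcal P_1$ (Growing Traffic):* Demands only arrive, taking the traffic from $D_0$ to an unknown $D_f$ that has headroom $\delta$. Keep $X(t)\le g$ at all times, for a given $g>0$, with the least number $N$ of reconfigurations. We write

$$\Delta_\delta=C_\delta(D_f)-C(D_0).$$

*Problem $\mathcal P_2$ (Traffic With Departures):* The network starts empty, and $C_\delta(D(t))\le\bar C$ at all times, for known $\delta$ and $\bar C>0$. Holding times have a common law with mean $\tau$. Each is independent of the arrival time, endpoints and rate of its demand. Arrivals are otherwise arbitrary. With $N(t)$ the number of reconfigurations up to time $t$, minimize

$$h=\limsup_{t\to\infty}\frac{\mathbb E N(t)}{t}\quad\text{subject to}\quad\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tX(s)\,ds\le g. \tag{2}$$

Problem $\mathcal P_2$ is a worst-case counterpart of problem (10)–(11) in [1], with objective and constraint exchanged.

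## IV. Control Policy With Spanning Trees

### A. The Reserve Overlay

A *reserve* is a traffic matrix $x$ of fictitious demands. Routing $D+x$ sets up an idle tunnel of capacity $x_{uv}$ between each pair of terminals. Put $\nu=k-1$ and

$$T(x)=\sum_{F}\ \prod_{\{u,v\}\in F}x_{uv},$$

where $F$ ranges over the spanning trees of the complete graph on the terminals.

By the matrix-tree theorem [2], $T(x)$ is the determinant of the reduced Laplacian with conductances $x$. Hence $\ln T$ is concave where $T>0$. Its gradient $R=R(x)$ lists the effective resistances $R_{uv}$. Since $T$ is homogeneous of degree $\nu$, we have Foster's identity $R\cdot x=\nu$.

We call $rR_{uv}$ the *weight* of the demand $(u,v,r)$.

*Lemma 1:* Consider any connected graph with conductances $x$. If demands of total weight $w$ are each routed as an electrical flow, every edge $e$ carries at most $wx_e$.

*Proof:* For a unit current from $u$ to $v$, the maximum principle puts all potentials in an interval of length $R_{uv}$. So the current on $e$ is at most $x_eR_{uv}$ in absolute value. Sum over the demands. ■

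A flow in the overlay gives a physical routing by concatenating tunnels and erasing loops, which can only lower the loads. Thus, for every traffic matrix $A$,

$$C(D+A)\le C\big(D+(R\cdot A)\,x\big). \tag{3}$$

For $\mu>0$ we choose the reserve by solving the convex program

$$\Phi(D)=\min_{x\ge0}\ \big[\,C(D+x)-\mu\ln T(x)\,\big]. \tag{4}$$

If $D$ has headroom, every small positive $x$ gives a finite value, and the minimum is attained by compactness.

*Lemma 2:* Let $x$ attain (4), and let $R=R(x)$. For all $x',A\ge0$,

$$C(D+x')\ \ge\ C(D+x)+\mu R\cdot(x'-x), \tag{5}$$

$$C(D+x)\le C(D)+\mu\nu,\qquad \Phi(D+A)\ge\Phi(D)+\mu R\cdot A. \tag{6}$$

*Proof:* Assume $C(D+x')<\infty$, as otherwise (5) is trivial. Let $x_s=x+s(x'-x)$. By minimality of $x$ and convexity of $C$,

$$0\le s\,[C(D+x')-C(D+x)]-\mu\,[\ln T(x_s)-\ln T(x)].$$

Divide by $s$ and let $s\downarrow0$ to get (5). Taking $x'=0$ gives the first part of (6).

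For the second part, take any $x'\ge0$ with $T(x')>0$. Apply (5) to $A+x'$, and use $\ln T(x')\le\ln T(x)+R\cdot(x'-x)$. This gives

$$C(D+A+x')-\mu\ln T(x')\ge C(D+x)-\mu\ln T(x)+\mu R\cdot A.$$

Now minimize over $x'$. ■

### B. Spanning-Tree Policy (STP)

A *frame* starts at time zero or at a reconfiguration, and ends with the event that causes the next reconfiguration.

> **Spanning-Tree Policy (STP)**
>
> **Parameter.** $\mu=g/\nu$.
>
> **Step 1: Start of a frame.** Solve (4) for the active traffic $D$. Install a minimum cost routing of $D+x$ and compute $R(x)$.
>
> **Step 2: Arrival.** If the arrivals of this frame, including the new one, have total weight at most 1, route the new demand as an electrical flow in the overlay. Otherwise, reconfigure by returning to Step 1.

### C. Performance Analysis of STP

*Theorem 3 (Reconfigurations Under Growing Traffic):* In Problem $\mathcal P_1$, STP serves every demand and keeps $X(t)\le g$. For every $\delta$ such that $D_f$ has headroom $\delta$, it makes

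$$N\le(k-1)\left(\frac{\Delta_\delta}{g}+\ln\frac1\delta\right) \tag{7}$$

reconfigurations.

*Proof:* Consider a frame that starts with traffic $D$ and reserve $x$. By Lemma 1, the demands accepted in Step 2 fit in the tunnels. So the capacities hold, and by (6) the cost is at most $C(D+x)\le C(D)+g$. The optimum does not decrease during the frame, so $X(t)\le g$.

The arrivals $A$ of a completed frame satisfy $R\cdot A>1$. By (6), that frame raises $\Phi$ by more than $\mu$. The last, incomplete frame does not lower $\Phi$. Hence

$$\mu N\le\Phi(D_f)-\Phi(D_0).$$

Let $x_0$ be the initial reserve, and try $\delta x_0$ in (4) for $D_f$. By (1) and homogeneity,

$$\begin{aligned}
\Phi(D_0)&\ge C(D_0)+C(x_0)-\mu\ln T(x_0),\\
\Phi(D_f)&\le C_\delta(D_f)+\delta C(x_0)-\mu\ln T(x_0)+\mu\nu\ln(1/\delta).
\end{aligned}$$

Subtracting gives $\mu N\le\Delta_\delta+\mu\nu\ln(1/\delta)$, which is (7). ■

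### D. Properties of STP

STP needs neither $\delta$ nor any traffic statistics. Between reconfigurations it solves only Laplacian systems on $k$ nodes. In the example of Section II-C we have $k=3$ and $\Delta_{1/4}=3/2$, which gives the bound stated there.

The solver for (4) may be stopped early. Suppose it returns a routable reserve with $T(x)>0$ that satisfies (5) up to an additive $\epsilon\mu$, where $\epsilon<1$. Testing this is a linear program. Both parts of (6) then hold up to $\epsilon\mu$. So the gap is at most $(1+\epsilon)g$, and (7) grows by a factor $1/(1-\epsilon)$.

A controller that knows the future needs at most $(C(D_f)-C(D_0))/g$ reconfigurations. At the start of each frame, it follows an optimal routing of the last future traffic matrix whose optimum is within $g$ of the current one. The factor $k-1$ in (7) is thus the price of not knowing the demands.

## V. Fixed-Reserve Policy (FRP)

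With departures, $\Phi$ can decrease and the proof above fails. We instead fix the shape of the reserve once and for all.

> **Fixed-Reserve Policy (FRP)**
>
> **Parameters.** Let $x^\circ$ solve (4) for $D=0$ and $\mu=\bar C/\nu$. Measure weights with $R(x^\circ)$. Set $\sigma=\delta\min\{1,g/(4\bar C)\}$.
>
> **Step 1: Start of a frame.** Install a minimum cost routing of $D+\sigma x^\circ$, where $D$ is the active traffic.
>
> **Step 2: Event.** Return to Step 1 if (i) the arrivals of this frame have total weight above $\sigma$, or (ii) the optimum has fallen below $C(D)-g/2$. Otherwise, route an arriving demand as an electrical flow in the overlay.

*Theorem 4 (Frequency Under Departures):* In Problem $\mathcal P_2$, FRP serves every demand, keeps $X(t)\le g$ at all times, and has

$$h\le\frac{2(k-1)}{\delta\tau}\left(1+\frac{8\bar C}{g}\right). \tag{8}$$

*Proof:* See Appendix A. ■

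Equivalently, a frequency budget $h_{max}>2\nu/(\delta\tau)$ guarantees a gap of at most $16\nu\bar C/(\delta\tau h_{max}-2\nu)$. The arrival rate and the sizes of the demands do not enter.

## VI. Lower Bounds and Extensions

### A. Optimality of the Two Policies

We first show that (7) cannot be multiplied by any constant below 1.

*Theorem 5 (The Constant Is Exact):* For every $k\ge2$ and $\eta>0$ there is a network with $k$ terminals with the following property. For every small enough $g$ and a suitable $\delta$, the adversary in Problem $\mathcal P_1$ can force

$$N\ge(1-\eta)(k-1)\left(\frac{\Delta_\delta}{g}+\ln\frac1\delta\right).$$

*Proof:* See Appendix B. ■

The next theorem covers all values of the cost parameters.

*Theorem 6:* Let $k\ge4$, $\delta\le1/100$ and $g>0$. Each of the following holds in some network with $k$ nodes, all of them terminals.

1) For a given $\Delta\ge0$, the adversary in $\mathcal P_1$ can force $N=\Omega(k(\Delta/g+\log(1/\delta)))$ while keeping $\Delta_\delta\le\Delta$.
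2) With zero costs, it can force $N\ge\lfloor(k-3)\ln\frac1{(k-2)\delta}\rfloor$.
3) For given $\bar C$ and $\tau$, the adversary in $\mathcal P_2$ can force $h=\Omega(k(1+\bar C/g)/(\delta\tau))$, with all holding times equal to $\tau$.

*Proof:* See Appendix C. ■

Part 2 shows that headroom is indispensable. Part 3 shows that bounding only the average gap, as in (2), saves at most a constant factor over bounding it at all times.

### B. Directed Networks

*Theorem 7:* In directed networks, (7) and (8) are achievable with $k-1$ replaced by $k(k-1)$. For $k\ge5$, parts 1 and 3 of Theorem 6 hold with $k^2$ in place of $k$ inside $\Omega$.

*Proof:* Let $\nu\le k(k-1)$ be the number of ordered terminal pairs joined by a directed path. Take $T(x)=\prod x_{uv}$ over these pairs, so that $R_{uv}=1/x_{uv}$. Send each new demand through its own tunnel. Then $\ln T$ is concave, $T$ is homogeneous of degree $\nu$, and demands of total weight $w$ fit in $wx$. The proofs of Theorems 3 and 4 use nothing else about the overlay. The lower bounds are proved in Appendix C. ■

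### C. Trading Capacity for Reconfigurations

Now let costs be zero, let demands only arrive, and let all nodes be terminals. Suppose that the demands can be routed within capacities $b$, while the controller may use $\alpha b$ for some $\alpha\ge1$. Let $N^*(n,\alpha)$ be the number of reconfigurations needed in the worst case over undirected $n$-node networks.

Theorem 3 with $\delta=1-1/\alpha$ is tight in order for $\alpha$ near 1. For large $\alpha$ the decay is exponential.

*Theorem 8:* For $\alpha\ge2$,

$$\left\lfloor(n-1)\,4^{-4\alpha-1}\right\rfloor\le N^*(n,\alpha)\le4(n-1)\exp(-\alpha/2).$$

*Proof:* See Appendix D. ■

*Corollary 9:* Let $n\ge4$. The infimum of the factors $\alpha$ achievable with $N$ reconfigurations is $\Theta(\log\frac{2n}{N+1})$ for $0\le N<n$, and $1+\exp(-\Theta(N/n))$ for $N\ge n$.

*Proof:* Let $N<n$. The upper bound of Theorem 8 shows that $\alpha=2\ln\frac{4n}{N+1}$ suffices. Its lower bound, together with $\alpha\ge1$, gives the matching order.

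Let $N\ge n$. Theorem 3 with $\delta=\exp(-N/n)$ shows that $\alpha=1/(1-\delta)\le1+\exp(-N/(2n))$ suffices. Conversely, let $\alpha$ be achievable and put $\delta=1-1/\alpha$. Either $\delta>1/100$, or Theorem 6 with $\Delta=0$ gives $N=\Omega(n\log(1/\delta))$. In both cases $\alpha-1\ge\delta\ge\exp(-O(N/n))$. ■

Thus $n^{0.99}$ reconfigurations are no better than none, up to a constant factor in capacity. With $n$ of them a constant factor suffices, and each further $\Theta(n)$ halve the excess.

## VII. Related Work

The FCS architecture and the frequency constraint come from [1], whose stochastic control problem we do not solve here. Sanvito *et al.* [3] limit reconfigurations by clustering traffic matrices and using one robust routing per cluster. We have not found earlier bounds of the kind given in Theorems 3–8, in which the number of global reconfigurations is the resource and the demands are adversarial.

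Without rerouting, capacity factor $O(\log n)$ is achieved by the online algorithm of Aspnes *et al.* [4], and in undirected networks by Räcke's oblivious routing [5]. Bartal and Leonardi [6] gave a logarithmic lower bound for online routing on undirected meshes. This is the order that Corollary 9 gives at $N=0$.

Work on recourse limits the amount of rerouting. Awerbuch *et al.* [7] obtain logarithmic congestion with logarithmically many reroutings per call. Gupta *et al.* [8] and Krishnaswamy *et al.* [9] maintain single-sink flows with augmented capacities, by a factor $1+\epsilon$ in [9]. Bhattacharya *et al.* [10] bound the total movement for general packing-covering programs. These algorithms may move some traffic at every event, so their guarantees do not limit the number of instants at which routes change.

Several of our tools are borrowed.

- Protecting capacity for unknown future demands is the idea of minimum interference routing [11]. Effective resistance has served as a traffic engineering objective [12], and electrical flows as an oblivious routing [13].
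- Inequality (5) is a priced form of the Kiefer–Wolfowitz condition for D-optimal designs [14]. The term $\mu\nu$ in (6) is the usual gap of a logarithmic barrier.
- Counting recomputations with a log-determinant resembles the rarely switching bandit algorithm of [15]. Redistributing slack in rounds is familiar from distributed threshold monitoring [16].
- Appendix B uses a generalized Braess graph [17]. Appendix D uses the exponential potential of [4] and a recursion in the style of the diamond graphs of [18].

## VIII. Conclusion and Perspectives

For splittable demands, the worst-case need for reconfiguration is linear in the number of terminals in undirected networks, and quadratic in directed ones. It is met by installing, along with the traffic, a reserve that is priced like real traffic. In the undirected case the reserve should be rich in spanning trees.

Three questions remain open. With zero costs, our bounds place the coefficient of $\ln(1/\delta)$ between $k-3$ and $k-1$. Our lower bounds let the adversary see the routing, so randomization might help against one who cannot. Finally, we do not know whether the upper bound of Theorem 8 holds with $k$ in place of $n$.

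## Appendix A: Proof of Theorem 4

Write $R=R(x^\circ)$, and call $D$ *admissible* if $C_\delta(D)\le\bar C$. Lemma 2, applied at zero traffic, gives $C(x^\circ)\le\bar C$. Taking $x'=D$ in (5) gives, for admissible $D$,

$$R\cdot D\le\nu+C(D)/\mu\le2\nu. \tag{9}$$

For admissible $D$ and $0\le w\le\delta$, convexity and (1) give

$$C(D+wx^\circ)\le\Big(1-\frac w\delta\Big)C(D)+\frac w\delta\big(C_\delta(D)+\delta C(x^\circ)\big)\le C(D)+\frac{2w\bar C}{\delta}. \tag{10}$$

*Feasibility and gap.* By (10), Step 1 is feasible and its routing costs at most $C(D)+g/2$. By Lemma 1, the arrivals accepted in the frame fit in the tunnels $\sigma x^\circ$. Departures only lower the loads. Rule (ii) keeps the optimum at least $C(D)-g/2$, so $X(t)\le g$.

*Counting frames.* Let $W(t)$ be the total weight of all arrivals up to time $t$. At most $W(t)/\sigma\le(1+4\bar C/g)W(t)/\delta$ frames end by rule (i).

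A completed frame whose arrivals have weight $w$ raises the optimum by at most $2w\bar C/\delta$. For $w\le\delta$ this follows from monotonicity, (3) and (10). For $w>\delta$ it holds because the optimum never exceeds $\bar C$.

A frame that ends by rule (ii) lowers the optimum by more than $g/2$. The optimum starts at zero and stays nonnegative. So at most $4\bar CW(t)/(\delta g)$ frames end by rule (ii), and

$$N(t)\le\frac{W(t)}\delta\left(1+\frac{8\bar C}{g}\right). \tag{11}$$

*Rate of arriving weight.* Let demand $i$ have weight $w_i$, arrival time $t_i$ and holding time $H_i$. For any $L>0$, (9) gives

$$\sum_{i:\,t_i\le t}w_i\min(H_i,L)\le\int_0^{t+L}R\cdot D(s)\,ds\le2\nu(t+L).$$

By independence, the left side has expectation $\mathbb EW(t)\cdot\mathbb E\min(H_1,L)$. Divide by $t$, let $t\to\infty$, and then let $L\to\infty$. This gives $\limsup\mathbb EW(t)/t\le2\nu/\tau$, which with (11) proves (8). ■

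## Appendix B: Proof of Theorem 5

*One ladder.* Fix a large integer $M$, and put $J=M^2$ and $p=J+M+1$. A *ladder* has ends $z,z'$ and a line of nodes $u_0,v_0,u_1,v_1,\dots,u_J,v_J$. Links $u_iv_i$ cost $M+1$ and links $v_iu_{i+1}$ cost $M$. There are also free links $zu_i$ and $v_iz'$ for all $i$. All capacities are 1.

For the analysis, put a toll $\lambda=i$ on $zu_i$, a toll $\lambda=J-i$ on $v_iz'$, and no toll elsewhere. The tolls sum to $\Lambda=J(J+1)$.

A simple $z$–$z'$ path $P$ enters the line at some $u_i$ and leaves it at some $v_j$. Its toll is $\lambda(P)=J+i-j$. Its *excess* $\xi(P)=c(P)+\lambda(P)-p$ equals $2M(j-i)$ if $j\ge i$, and $(2M+2)(i-j-1)$ if $j<i$. Hence

$$\xi(P)\ge0,\qquad\lambda(P)+\frac{\xi(P)}{2M}\ge J. \tag{12}$$

A routing of volume $V$ with path flows $f_P$ and link loads $y$ costs $pV-\Lambda+G$, where

$$G=\sum_Pf_P\,\xi(P)+\lambda\cdot(b-y)\ge0.$$

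Let $V=J+\theta$ with $0\le\theta\le1$. Send $\theta$ on each path $zu_iv_iz'$ and $1-\theta$ on each path $zu_{i+1}v_iz'$. These paths have no excess and fill every link with a positive toll, so $G=0$. Thus the optimum is $pV-\Lambda$, and $G$ is the gap of the ladder. By scaling,

$$C_\delta(V)=pV-(1-\delta)\Lambda\quad\text{if}\quad J\le V\le J+\tfrac12,\quad\delta\le\tfrac1{2J+2}. \tag{13}$$

Suppose FCS adds a demand of rate $r$, changing the gap from $G$ to $G'$. The new flow uses only spare capacity, so its total toll is at most $G$. Its total excess is at most $G'$. By (12),

$$Jr\le G+\frac{G'}{2M}. \tag{14}$$

*The adversary.* Join $\nu=k-1$ ladders in series, and let their ends be the $k$ terminals. Each ladder starts with volume $J$ between its ends. Simple paths for these demands stay in their own ladder, so the gaps of the ladders add up to $X(t)\le g$.

At each step the adversary picks a ladder with $G\le g/\nu$. It presents a demand between the ends of that ladder, of rate

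$$r=\frac gJ\left(\frac1\nu+\frac1M\right).$$

Since $G'\le g$, inequality (14) rules out FCS. The adversary takes $m=\lfloor1/(2r)\rfloor$ steps, so every volume stays at most $J+\frac12$, and $N\ge m$.

For small $g$, take $\delta=g$. By (13), $\Delta_\delta=prm+\nu\delta\Lambda$. Hence

$$\nu\left(\frac{\Delta_\delta}g+\ln\frac1\delta\right)=m\left(1+\frac{M+1}{M^2}\right)\left(1+\frac\nu M\right)+\nu^2\Lambda+\nu\ln\frac1g.$$

For fixed $M$, the number $m$ grows like $1/g$, so the last two terms are $o(m)$ as $g\to0$. Taking $M$ large completes the proof. ■

## Appendix C: Proofs of Theorem 6 and of the Lower Bounds in Theorem 7

### A. Channel Networks

The undirected network has two hubs $z,z'$ and $q=k-2\ge2$ further nodes $v_i$. *Channel* $i$ consists of the free unit-capacity links $zv_i$ and $v_iz'$. Its *slack* $s_i$ is half of the unused capacity on these two links. A *request* of size $r$ at channel $i$ is the two demands $(z,v_i,r)$ and $(v_i,z',r)$, in quick succession.

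In the directed network, the $k-2$ other nodes are split evenly into sets $U$ and $U'$. The channels are the $q=\lfloor(k-2)^2/4\rfloor$ free unit-capacity arcs from $U$ to $U'$. Free arcs of capacity $q$ lead from $z$ to every node of $U$, and from every node of $U'$ to $z'$. The slack of a channel is its unused capacity, and a request is one demand between its ends.

In both networks, demands from $z$ to $z'$ are called *flexible*. We sometimes add a *bypass* from $z$ to $z'$, of capacity $q$ and cost $M$. Let $\beta$ be the flow on it. Let $d_i$ be the total size of the active requests at channel $i$, and let $V$ be the flexible volume plus $\sum_id_i$. We use four facts.

(a) A request of size greater than $s_i$ at channel $i$ forces a reconfiguration. This is the cut around $v_i$, or the uniqueness of the path in the directed case.

(b) $\sum_is_i\le q-V+\beta$. Indeed, each unit of a request takes at least one unit of slack, and so does each flexible unit that avoids the bypass.

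(c) Suppose $\sum_id_i\le q/8$ and $\sum_is_i\le B$, with $B>0$. More than $3q/4$ channels have $d_i\le\frac12$, so one of them has $s_i<4B/(3q)$. We call it the *target*. Sending requests of size at most $0.4$ to targets keeps every $d_i\le0.9\le1-\delta$.

(d) Suppose all $d_i\le1-\delta$. If $V\le q(1-\delta)$, the traffic has headroom $\delta$ at zero cost. With the bypass and $V\le2q(1-\delta)$, we have $C=M(V-q)^+$ and $C_\delta\le M(V-q(1-\delta))^+$. To see this, route requests directly, fill the channels with flexible traffic, and send the rest over the bypass. The lower bound on $C$ comes from (b).

The proofs of parts 1 and 3 below give bounds proportional to $q$. They therefore also prove the lower bounds of Theorem 7.

### B. Part 1

First use no bypass, and start with flexible volume $7q/8$. Put $B=q-V$, and repeatedly send a request of size $4B/(3q)\le1/6$ to the target. By (a)–(c), each request forces a reconfiguration. It multiplies $B$ by $1-\frac4{3q}\ge\exp(-4/q)$. After

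$$\left\lfloor\frac q4\ln\frac1{8\delta}\right\rfloor=\Omega\big(q\log(1/\delta)\big)$$

requests we still have $B\ge q\delta$, so $\Delta_\delta=0$ by (d). This settles the case $\Delta<5g$.

For $\Delta\ge5g$, add the bypass with $M=\Delta/q$, and start with flexible volume $q$. By (d), a gap of at most $g$ means $\beta\le V-q+g/M$. So (b) gives $\sum_is_i\le qg/\Delta$. A request of size $r=2g/\Delta\le0.4$ at the target therefore forces a reconfiguration.

Send $\lfloor q/(8r)\rfloor+1\ge q\Delta/(16g)$ such requests. By (d),

$$\Delta_\delta\le M(q/8+0.4+q\delta)\le\Delta.$$

The stronger of the two constructions gives part 1.

### C. Part 2

Assume $q\delta<1$, as otherwise there is nothing to prove. Use no bypass, and start with flexible volume $q-1$. Let $B_j=\exp(-j/(q-1))$.

For $j=0,1,\dots$, send a request of size $B_j-B_{j+1}$ to the channel of least slack. By (b), that slack is at most $B_j/q$. Since $\exp(\frac1{q-1})>\frac q{q-1}$, the request is larger than $B_j/q$ and forces a reconfiguration.

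After $m=\lfloor(q-1)\ln\frac1{q\delta}\rfloor$ requests we have $B_m\ge q\delta$. Hence $V=q-B_m\le q(1-\delta)$ and $d_i\le1-B_m\le1-\delta$, and (d) gives headroom $\delta$.

### D. Part 3

Put $\gamma=24g$, and distinguish two cases.

- If $\gamma\ge\bar C$, use no bypass, and set $V^\circ=q(1-\delta)$ and $r=4\delta$.
- If $\gamma<\bar C$, use the bypass with $M=\bar C/(q\delta)$, and set $V^\circ=q$ and $r=4\delta\gamma/\bar C$.

Let $S=\lfloor q/(8r)\rfloor+1$ and $\omega=\tau/(S+1)$. Every demand stays for exactly $\tau$. The adversary repeats the following cycle of length $3\tau$.

Flexible demands of rate $r$ arrive at times $0,\omega,\dots,(S-1)\omega$. One more flexible demand arrives at time $S\omega$ and brings the volume to $V^\circ$. For $j=0,\dots,S-1$, *step* $j$ begins when a small demand leaves at time $\tau+j\omega$. After a wait of $\omega/2\ge\tau/(4S)$, the adversary sends a request of size $r$ to the target, completing it before time $\tau+(j+1)\omega$.

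The network is empty again by time $3\tau$. By (d), $C(D(t))=0$ and $C_\delta(D(t))\le\bar C$ throughout.

During a wait, $V=V^\circ-r$ and the routing is constant. Suppose the gap is at most $\gamma$. In both cases (b) gives $\sum_is_i\le r+qr/4$. Since $q\ge2$, the slack of the target is less than $r$, so the request forces a reconfiguration.

Thus each step either contains a reconfiguration or adds at least $\gamma\tau/(4S)$ to $\int X$. Take expectations, average over time and use (2):

$$\frac S{3\tau}\le h+\frac{4Sg}{\gamma\tau}=h+\frac S{6\tau}.$$

Hence

$$h\ge\frac q{48r\tau}=\frac q{192\,\delta\tau}\max\left\{1,\frac{\bar C}{24g}\right\}.\qquad■$$

## Appendix D: Proof of Theorem 8

### A. Upper Bound

Use the capacities $b$ as conductances in the physical network. Let $R_e$ be the effective resistance between the ends of link $e$, and put $p_e=b_eR_e$. Foster's identity gives $\sum_ep_e=n-1$.

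The controller maintains a *virtual* routing of the arrivals, which ignores capacities and is never changed. Let $\ell^i$ be its vector of loads, relative to $b$, after $i$ arrivals. Define

$$\Gamma(\ell)=\sum_ep_e\exp(\ell_e/2).$$

Arrival $i$ receives the virtual flow whose relative load vector $f_i$ minimizes $\Gamma(\ell^{i-1}+f_i)$.

Let $\ell$ be the final vector. Let $f_i^*$ be the relative load of demand $i$ in a routing of all demands within $b$. Convexity, first-order optimality and the monotonicity of $\nabla\Gamma$ give, in turn,

$$\Gamma(\ell^i)-\Gamma(\ell^{i-1})\le\nabla\Gamma(\ell^i)\cdot f_i\le\nabla\Gamma(\ell^i)\cdot f_i^*\le\nabla\Gamma(\ell)\cdot f_i^*.$$

Every coordinate of $\sum_if_i^*$ is at most 1. Summing over $i$ gives $\Gamma(\ell)-(n-1)\le\Gamma(\ell)/2$, so $\Gamma(\ell)\le2(n-1)$.

Put $a=\alpha-2$. The real routing of arrival $i$ follows its virtual flow, except that on each link $e$ the volume

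$$b_e\big[(\ell_e^i-a)^+-(\ell_e^{i-1}-a)^+\big]$$

is diverted. This volume travels between the ends of $e$ as an electrical flow, and its weight is the volume times $R_e$. If the diverted weight in the current frame would exceed 1, the controller instead reconfigures all demands into capacities $b$. The initial demands are also installed within $b$.

The load is at most $b$ from the last installation, $ab$ from undiverted flow, and $b$ from diverted flow by Lemma 1. The total is at most $\alpha b$.

Each completed frame accounts for more than one unit of weight. Using $u^+\le2\exp(u/2-1)$,

$$N\le\sum_ep_e(\ell_e-a)^+\le2\exp(-a/2-1)\,\Gamma(\ell)\le4(n-1)\exp(-\alpha/2).$$

### B. Lower Bound

Let $G_0$ be a single link with $b_e=1$, whose ends are its *poles*. The graph $G_i$ has two poles and a middle node, and each pole is joined to the middle node by two parallel copies of $G_{i-1}$. Then $G_i$ can carry $2^i$ between its poles, and it has at most $4^i+1$ nodes.

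Let $j=\lfloor4\alpha\rfloor+1$. We show that the adversary can force one reconfiguration in $G_j$. As long as none occurs, it maintains, for $i=j,j-1,\dots,0$, a copy $H$ of $G_i$ with three properties:

1) No demand has an endpoint in $H$ other than a pole of $H$.
2) The controller sends at least $2^i(j-i)/4$ across $H$, from pole to pole.
3) The demands have a routing within $b$ that uses no link of $H$.

These hold initially with $H=G_j$ and no demands. For $i\ge1$, the adversary presents a demand of rate $2^{i-1}$ between a pole and the middle node of $H$.

Each unit that crossed $H$ crosses two of its four subcopies. Each unit of the new demand crosses at least one. So some subcopy is crossed by at least

$$\frac14\left(2\cdot\frac{2^i(j-i)}4+2^{i-1}\right)=\frac{2^{i-1}(j-i+1)}4.$$

This subcopy becomes the new $H$, and properties 1 and 2 hold. Two subcopies join the endpoints of the new demand, and at least one of them was not chosen. Routing the demand there gives property 3. It also shows that the demands remain routable within $b$ if the controller reconfigures at this arrival.

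At $i=0$, a single link would carry at least $j/4>\alpha$, which is impossible. So a reconfiguration occurs.

Finally, join $\lfloor(n-1)4^{-4\alpha-1}\rfloor$ copies of $G_j$ in series, add leaves to reach $n$ nodes, and attack the copies one after another. ■
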